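\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{A Decomposition-Free Proof of Minimum-Mean-Cycle Optimality
for Wireless Control Over State-Dependent Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li, Zhu, Chen and Guan studied wireless control loops whose channel
depends on the positions of mobile agents with deterministic finite-state
dynamics. Their main theorem says that, if the safety and performance
constraints can be met, the average cost is minimized by steering the agents
onto a simple minimum-mean cycle of a constrained transition graph. Its proof
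decomposes trajectories into simple cycles and a remainder. We give a
self-contained proof that uses no decomposition. Given a feasible trajectory,
subtract from each stage cost a constant larger than its average cost. At each
state, keep the move made when the accumulated cost was highest. One inequality
shows that the retained moves close a simple cycle whose mean is at most that
constant. The existence of a simple minimum-mean cycle, its optimality and the
optimal value all follow from this step.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Vehicles on a factory floor can shadow the links of a wireless control system
(WCS). The route of a mobile agent system (MAS) therefore affects both the
performance of the control loops and the power they consume. Wang et al.\
\cite{Wang} asked for a safe route of least long-run average cost along which
every loop eventually satisfies a Lyapunov-like inequality. Their main result
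\cite[Theorem~3]{Wang} solves this problem, whenever it is feasible, in terms
of a minimum-mean cycle.

The cost of repeating a given cycle is easy to compute. The substance of the
theorem is that no feasible trajectory, however irregular, does better than the
best simple cycle. This note simplifies that step.

\subsection{Related work}
The conversion of a Lyapunov-like inequality into a condition on the packet
success probability comes from Gatsis et al.\ \cite{Gatsis}. The model, its
reduction to set stabilization and the graph used below are those of
\cite{Wang}. The optimality of cycles in finite deterministic systems is
classical: it is the one-player case of the theorem of Ehrenfeucht and
Mycielski \cite{EM}. For logical control networks it was studied in
\cite{Zhao,FV,Wu,Gao}.

There are two usual routes to the lower bound. The first, taken in \cite{Wang}
following Gao et al.\ \cite[Section~V]{Gao}, removes simple cycles from a path
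until a simple path remains. One checks that the removal terminates and
preserves the multiset of edges, counts the edges in the cycles, and bounds the
remainder. A second decomposition shows that a minimizing cycle can be taken
simple. The other route sums a potential inequality that holds on every edge,
and the work then lies in producing the potential. It can be obtained from
shortest paths as in \cite{Karp}, where the reduction to simple paths again
rests on cycle removal, or from an iterative procedure \cite{GKK,Wu}. One can
also pass to the limit in discounted problems \cite{ZP}.

The ideas closest to ours come from games on graphs. Copying the move made when
an accumulated resource is least favorable is a familiar way to obtain
memoryless strategies for energy objectives; see \cite{CdAHS,BFLMS} for these
objectives. Ohlmann \cite{Ohlmann} turns a strict bound on upper mean payoffs
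into a potential built from extremal partial sums, and then applies a general
theorem on universal graphs. We claim no novelty for these devices. Our point
is that, applied to a single trajectory, they prove the theorem of \cite{Wang}
without any auxiliary theory.

\subsection{Contributions}
\begin{itemize}
\item We replace path decomposition by the choice of one visit to each state
(Lemma~\ref{lem:select}). There is no induction, no splicing of paths and no
remainder to estimate. Nor is an optimality equation solved: the potential is
read off the given trajectory, and its inequality is needed on just one
outgoing edge per state.
\item For every feasible problem, this lemma gives the whole of
\cite[Theorem~3]{Wang}, together with the existence of cycles, of a simple
minimum-mean cycle and of an optimal input sequence (Theorem~\ref{thm:main}).
These are argued separately in \cite{Wang}.
\end{itemize}

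Section~2 states the problem. Section~3 reproves the reduction to set
stabilization, so that no outside result is needed. Section~4 contains the
selection argument, Section~5 illustrates it, and Section~6 concludes. We write
$\mathcal{D}_\kappa=\{0,\dots,\kappa-1\}$. For symmetric matrices, $X\preceq Y$
means that $Y-X$ is positive semidefinite, and $X\succ0$ that $X$ is positive
definite.

\section{System model and problem formulation}
We recall the parts of the model of \cite{Wang} that enter the theorem.

\subsection{Multiloop WCS}
For $i=1,\dots,q$, plant $i$ has state $x_i(l)\in\mathbb{R}^{n_i}$ and obeys
\begin{equation}\label{eq:wcs}
x_i(l+1)=
\begin{cases}
A_{c,i}x_i(l)+\xi_i(l), & \lambda_i(l)=1,\\
A_{o,i}x_i(l)+\xi_i(l), & \lambda_i(l)=0.
\end{cases}
\end{equation}
Here $\lambda_i(l)=1$ marks a successful transmission, and the noise $\xi_i(l)$
has mean zero and covariance $\Xi_i$.

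\subsection{Finite-state MAS}
The joint state $\alpha(k)$ and input $u(k)$ of the $n$ agents lie in
$\mathcal{D}_\kappa^n$ and satisfy
\[
\alpha(k+1)=f(\alpha(k),u(k)).
\]
In \cite{Wang}, $f$ is linear modulo $\kappa$; here it may be any map. We call
an input sequence $\bu$, finite or infinite, \emph{admissible} if the safety
constraints $\alpha(k)\in\cC_\alpha$ and $u(k)\in\cC_u(\alpha(k))$ hold
throughout. Unless stated otherwise, the initial state is a fixed
$\alpha_0\in\cC_\alpha$.

\subsection{State-dependent fading channel}
One step of the MAS lasts $\tau$ steps of the WCS, where $\tau$ is a positive
integer. Given $\alpha(\lfloor l/\tau\rfloor)=a$, the variables $x_i(l)$,
$\lambda_i(l)$ and $\xi_i(l)$ are independent, and $\lambda_i(l)=1$ with
probability $\bar\lambda_i(a)$. The expected power used at time $l$ is then
\[
p(a)=\sum_{i=1}^q\mu_i\sum_{c=0}^{r-1}\bar\gamma_i(c,a)h_i(c),
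\]
where $\mu_i>0$ is the transmit power of sensor $i$, $\bar\gamma_i(\cdot,a)$ is
the law of its channel state, and $h_i:\mathcal{D}_r\to\{0,1\}$ is its fixed
transmission policy.

\subsection{Problem formulation}
Fix $Q_i\succ0$ and $\rho_i\in(0,1)$, and let $V_i(y)=y^\top Q_iy$. The
performance requirement at time $l$ is
\begin{equation}\label{eq:perf}
\mathbb{E}\big[V_i(x_i(l+1))\mid x_i(l)=y,\ \alpha(\lfloor l/\tau\rfloor)\big]
\le\rho_iV_i(y)+\operatorname{Tr}(Q_i\Xi_i)
\quad\text{for all $i$ and $y$}.
\end{equation}
Given a weight $\lambda>0$ and a positive stage cost $g$, the cost of the first
$L$ steps of the WCS is
\[
B(L)=\sum_{l=0}^{L-1}p(\alpha(\lfloor l/\tau\rfloor))
+\lambda\sum_{k=0}^{\lfloor(L-1)/\tau\rfloor}g(\alpha(k),u(k)).
\]
The problem, whose optimal value is denoted by $J^*$, is
\[
P_1:\quad\min_{\bu}\ J_\bu=\limsup_{L\to\infty}\frac{B(L)}{L}
\quad\text{s.t. $\bu$ is admissible and \eqref{eq:perf} holds for all large $l$.}
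\]
The cost is written as a limit in \cite{Wang}. Using the upper limit only
admits more competitors, and the limit will exist for the optimal sequences
found below. Thus the original formulation is covered.

\section{Wireless control as constrained set stabilization}

\begin{defn}
Let $\cM\subseteq\cC_\alpha$. The MAS is \emph{constrained $\cM$-stabilizable}
from $\alpha_0$ if some admissible sequence gives $\alpha(k)\in\cM$ for all
large $k$. The set $\cM$ is \emph{constrained control invariant} if, from each
of its states, some admissible sequence keeps the trajectory in $\cM$ forever.
The union of all constrained control invariant subsets of $\cM$ is denoted by
$I(\cM)$.
\end{defn}

Put
\[
N_i=A_{o,i}^\top Q_iA_{o,i}-\rho_iQ_i,\qquad
D_i=A_{o,i}^\top Q_iA_{o,i}-A_{c,i}^\top Q_iA_{c,i},
\]
and
\begin{equation}\label{eq:omega}
\Omega=\{a\in\cC_\alpha: N_i\preceq\bar\lambda_i(a)D_i,\ i=1,\dots,q\}.
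\end{equation}
With the joint stage cost $\bar g(a,v)=\tau p(a)+\lambda g(a,v)$, consider
\begin{align*}
P_2:\quad&\min_{\bu}\ \bar J_\bu=\limsup_{K\to\infty}\frac1K
\sum_{k=0}^{K-1}\bar g(\alpha(k),u(k))\\
&\text{s.t. $\bu$ is admissible and $\alpha(k)\in I(\Omega)$ for all large $k$.}
\end{align*}

\begin{thm}\label{thm:reduce}
Problems $P_1$ and $P_2$ have the same feasible input sequences, and
$J_\bu=\bar J_\bu/\tau$ for each of them. If one of these upper limits is a
limit, so is the other.
\end{thm}

\begin{proof}
Let $a=\alpha(\lfloor l/\tau\rfloor)$. By \eqref{eq:wcs} and independence, the
left side of \eqref{eq:perf} equals
\[
\bar\lambda_i(a)V_i(A_{c,i}y)+(1-\bar\lambda_i(a))V_i(A_{o,i}y)
+\operatorname{Tr}(Q_i\Xi_i).
\]
Subtracting the right side leaves $y^\top(N_i-\bar\lambda_i(a)D_i)y$. Hence
\eqref{eq:perf} holds exactly when $a\in\Omega$. Any tail
$\{\alpha(k):k\ge K_0\}$ of an admissible trajectory is constrained control
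invariant, as the shifts of $\bu$ show. So a tail lies in $\Omega$ if and only
if it lies in $I(\Omega)$, and the feasible sequences agree.

For $K=\lfloor L/\tau\rfloor$ we have
$B(\tau K)=\sum_{k<K}\bar g(\alpha(k),u(k))$ and
$0\le B(L)-B(\tau K)\le\max\bar g$. Since $L/K\to\tau$, the assertions about
the costs follow.
\end{proof}

\begin{rem}\label{rem:threshold}
In \cite{Wang} the target set is written as
\[
\Omega(s)=\{a\in\cC_\alpha:\bar\lambda_i(a)\ge s_i,\ i=1,\dots,q\},\qquad
s_i=\sup_{y\ne0}\frac{y^\top N_iy}{y^\top D_iy}.
\]
If every $D_i\succ0$, division by $y^\top D_iy$ gives $\Omega=\Omega(s)$. The
same division is made in \cite{Wang}, with the sign condition left implicit. It
cannot simply be dropped: for a scalar plant with $Q=1$, $A_o=0$, $A_c=1/2$ and
$\rho=1/8$, one has $s=1/2$, whereas \eqref{eq:perf} means
$\bar\lambda\le1/2$. The form \eqref{eq:omega} needs no sign condition.
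Moreover, all statements about $P_2$ below hold with any subset of $\cC_\alpha$
in place of $\Omega$, and so also with $\Omega(s)$.
\end{rem}

\section{Infinite-horizon optimal controller design}

\subsection{The transition graph and feasibility}
For $a,b\in\cC_\alpha$, let $U_{a,b}=\{v\in\cC_u(a):f(a,v)=b\}$. The graph $G$
has vertex set $\cC_\alpha$ and an edge $(a,b)$ whenever
$U_{a,b}\neq\emptyset$. The weight and the optimal inputs of this edge are
\[
w(a,b)=\min_{v\in U_{a,b}}\bar g(a,v),\qquad
\bar U_{a,b}=\{v\in U_{a,b}:\bar g(a,v)=w(a,b)\}.
\]
A \emph{cycle} is a closed walk $\cC=(a_0,\dots,a_m)$ with $a_m=a_0$ and
$m\ge1$. Its \emph{mean} is $\bar w(\cC)=\frac1m\sum_{j<m}w(a_j,a_{j+1})$, and
it is \emph{simple} if $a_0,\dots,a_{m-1}$ are distinct.

Let $\mathcal{R}(\alpha_0)$ be the set of states reachable from $\alpha_0$ by
finite admissible sequences. Whether the empty sequence is allowed makes no
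difference below. Put $\Phi=I(\Omega)\cap\mathcal{R}(\alpha_0)$, and let
$G[\Phi]$ be the subgraph induced by $\Phi$.

\begin{thm}\label{thm:feasible}
Every feasible trajectory of $P_2$ eventually stays in $\Phi$, and $P_2$ is
feasible if and only if $\Phi\ne\emptyset$.
\end{thm}

\begin{proof}
For large $k$, the state $\alpha(k)$ of a feasible trajectory is both reachable
and in $I(\Omega)$. Conversely, given $a\in\Phi$, steer the MAS to $a$ and then
keep it in a constrained control invariant subset of $\Omega$ containing $a$.
\end{proof}

\subsection{Optimality by selection of visits}
The next lemma is the key step.

\begin{lem}\label{lem:select}
If $\bu$ is feasible for $P_2$ and $\theta>\bar J_\bu$, then $G[\Phi]$ has a
simple cycle of mean at most $\theta$.
\end{lem}

\begin{proof}
Choose $K_0$ with $\cM=\{\alpha(k):k\ge K_0\}\subseteq\Phi$, and put
\[
S(K)=\sum_{k=0}^{K-1}\big(\bar g(\alpha(k),u(k))-\theta\big).
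\]
Since $\theta>\bar J_\bu$, we have $S(K)\to-\infty$, so $S$ attains a maximum
on every nonempty set of times. For $a\in\cM$, let $k_a$ maximize $S$ on
$\{k\ge K_0:\alpha(k)=a\}$, and set $\sigma(a)=\alpha(k_a+1)\in\cM$. Then
$(a,\sigma(a))$ is an edge of $G[\Phi]$. As $k_a+1$ is one of the visits to
$\sigma(a)$,
\begin{equation}\label{eq:key}
w(a,\sigma(a))-\theta\ \le\ S(k_a+1)-S(k_a)\ \le\ S(k_{\sigma(a)})-S(k_a).
\end{equation}
The map $\sigma$ of the finite set $\cM$ into itself has a periodic orbit,
which is a simple cycle. Summed over this orbit, the right side of
\eqref{eq:key} vanishes. Hence the mean of the cycle is at most $\theta$.
\end{proof}

We say that an admissible sequence \emph{follows} a cycle $\cC$ if, from some
time on, its trajectory repeats $\cC$ and
$u(k)\in\bar U_{\alpha(k),\alpha(k+1)}$.

\begin{thm}\label{thm:main}
Suppose that the MAS is constrained $I(\Omega)$-stabilizable from $\alpha_0$,
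that is, $P_2$ is feasible.
\begin{enumerate}
\item[\rm(i)] $G[\Phi]$ has a simple cycle $\cC^*$ whose mean is least among
all cycles of $G[\Phi]$.
\item[\rm(ii)] For any such $\cC^*$, input sequences following $\cC^*$ exist,
and each of them is optimal for $P_2$ with cost $\bar w(\cC^*)$. For $\Omega$
as in \eqref{eq:omega}, they are also optimal for $P_1$, and
$J^*=\bar w(\cC^*)/\tau$.
\end{enumerate}
\end{thm}

\begin{proof}
The graph $G[\Phi]$ has finitely many simple cycles, and at least one by
Lemma~\ref{lem:select}. Let $\epsilon^*$ be the least of their means. Letting
$\theta\downarrow\bar J_\bu$ in the lemma gives
\begin{equation}\label{eq:lower}
\bar J_\bu\ge\epsilon^*\quad\text{for every feasible }\bu.
\end{equation}
Every cycle $\cC$ of $G[\Phi]$, simple or not, is followed by some input
sequence, because its vertices are reachable. Any such sequence is feasible,
since $\Phi\subseteq I(\Omega)$. Its stage costs eventually repeat the edge
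weights of $\cC$, so their averages converge to $\bar w(\cC)$.

By \eqref{eq:lower}, therefore, $\bar w(\cC)\ge\epsilon^*$ for every cycle
$\cC$, which proves (i). A sequence following $\cC^*$ attains equality in
\eqref{eq:lower}. Together with Theorem~\ref{thm:reduce}, this proves (ii).
\end{proof}

The cycle $\cC^*$ is the same object as in \cite{Wang}, so the construction of
optimal inputs given there, based on Karp's algorithm \cite{Karp}, is
unaffected.

\begin{rem}
The same sequences remain optimal if the costs are defined by lower limits.
Take a feasible $\bu$, and define $K_0$ and $S$ as in Lemma~\ref{lem:select}
but with $\theta=\epsilon^*$. From time $K_0$ on, the segment between two
visits to a state is a cycle of $G[\Phi]$. By Theorem~\ref{thm:main}(i), $S$ is
no smaller at the later visit than at the earlier one. There are only finitely
many first visits, so $S$ is bounded below. Hence the lower limit of the
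average cost in $P_2$ is at least $\epsilon^*$. The estimate of $B(L)$ in
Theorem~\ref{thm:reduce} transfers this to $P_1$.
\end{rem}

\section{An illustrative example}
Let one agent move by $\alpha(k+1)=\alpha(k)+u(k)$ modulo $3$, with
$u(k)\in\{1,2\}$ and $\alpha_0=0$. Suppose that
$\Omega=\cC_\alpha=\{0,1,2\}$ and that the joint stage costs give
\[
w(0,1)=w(1,2)=w(2,0)=1,\qquad w(1,0)=w(0,2)=3,\qquad w(2,1)=7.
\]
The trajectory repeating $(0,1,0,2,1,2,0)$ has average cost $8/3$. For
$\theta=3$, its partial sums are as follows.
\begin{center}
\begin{tabular}{lrrrrrrr}
\toprule
$k$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$\alpha(k)$ & 0 & 1 & 0 & 2 & 1 & 2 & 0\\
$S(k)$ & $\mathbf{0}$ & $-2$ & $-2$ & $-2$ & $\mathbf{2}$ & $\mathbf{0}$ & $-2$\\
\bottomrule
\end{tabular}
\end{center}
Since $S(k+6)=S(k)-2$, the selected visits are $k_0=0$, $k_1=4$ and $k_2=5$,
marked in bold. The moves made at these times form the cycle $(0,1,2,0)$, of
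mean $1\le\theta$. In general the lemma guarantees only the bound $\theta$.
Here no edge weighs less than $1$, so this cycle is optimal and $J^*=1/\tau$.

\section{Conclusion}
We have reproved that, whenever the wireless control problem of \cite{Wang} is
feasible, following a simple minimum-mean cycle of $G[\Phi]$ is optimal. After
the reduction to set stabilization, the proof consists of choosing one visit to
each state and summing \eqref{eq:key} around a periodic orbit. It relies on the
agent dynamics being finite and deterministic, and makes no use of their
algebraic form.

\end{document}
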